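\documentclass[12pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,float,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\TCT}{\mathrm{TCT}}
\title[A Hajnal--Szemer\'edi theorem for scheduling with conflicts]{Scheduling on identical machines with conflicts: an asymptotic Hajnal--Szemer\'edi theorem for arbitrary processing times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
This paper studies non-preemptive scheduling on $m$ identical machines when jobs that are adjacent in a conflict graph may not overlap in time. Let $P$ be the total processing time, $p_{\max}$ the largest processing time, and $\Lambda$ the largest total processing time of a job together with its neighbors. List scheduling guarantees a makespan of $P/m+\Lambda$. For unit-time jobs, the Hajnal--Szemer\'edi theorem replaces this sum by a maximum. We prove that the same holds asymptotically for arbitrary processing times: for every $\eps>0$, there is a schedule of length at most $(1+\eps)\max\{P/m,\Lambda\}+c\,p_{\max}$, where $c$ depends on $\eps$ only. For fixed $m$ and $\eps$, we give a polynomial-time algorithm that achieves $\max\{P/m,(1+\eps)\Lambda\}+O(p_{\max})$. It approximates the optimum within an additive $O(p_{\max})$ when $\Lambda\le(1-\eps)P/m$. For $m\ge3$, such an approximation is NP-hard when $\Lambda\le(1+\eps)P/m$. For the total completion time, we deduce a rounding theorem for a time-indexed formulation with neighborhood constraints. It implies that disjoint cliques are asymptotically the worst conflict graphs of maximum degree $d-1$, provided that $d$ and $P/(d\,p_{\max})$ are large.
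\end{abstract}
\maketitle

\section{Introduction}

The problem studied here is defined by a set $J=\{1,\ldots,n\}$ of jobs, $m$ identical machines, and a simple conflict graph $G=(J,E)$. Job $j$ has a processing time, or length, $p_j>0$ and occupies an interval $[C_j-p_j,C_j)\subseteq[0,\infty)$. A schedule is feasible if the jobs running at any time form an independent set of $G$ of size at most $m$. Such intervals can always be assigned to $m$ machines. We consider the makespan $C_{\max}$ and the total completion time $\sum C_j$. In the three-field notation used in~\cite{TAB}, the problems are $Pm\,|\,\mathrm{ConfG}\,|\,C_{\max}$ and $Pm\,|\,\mathrm{ConfG}\,|\,\sum C_j$. We treat $m$ as a constant only where this is stated.

Let $N[j]$ consist of $j$ and its neighbors. For $U\subseteq J$, we write
\[
p(U)=\sum_{j\in U}p_j,\qquad \Lambda(U)=\max_{j\in U}p(N[j]\cap U).
\]
We set $P=p(J)$, $\Lambda=\Lambda(J)$ and $D=\max\{P/m,\Lambda\}$, and we call $\Lambda$ the \emph{conflict load}.

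Conflicts typically come from resources that jobs cannot share~\cite{BC,EHKR}. A job may then wait for two reasons: all machines are busy, or one of its neighbors is running. The quantities $P/m$ and $\Lambda$ bound these two waiting times. We ask whether a good schedule has to pay for both, or only for the larger one.

For unit-time jobs, the makespan problem is the mutual exclusion scheduling problem of Baker and Coffman~\cite{BC}, and the answer is classical. Hajnal and Szemer\'edi~\cite{HS} proved that a graph of maximum degree less than $k$ has a proper $k$-coloring whose class sizes differ by at most one. This gives a schedule of length $\lceil D\rceil$, which can be found in polynomial time~\cite{KKMS}. Koml\'os, S\'ark\"ozy and Szemer\'edi~\cite{KSS} proved the stronger P\'osa--Seymour conjecture for large graphs, which corresponds to unit-time jobs with staggered starts. Barman and Viswanathan~\cite{BV} recently studied equitable colorings of vertex-weighted graphs. In their model, each vertex receives one color and the weights of the classes are balanced, so the weights do not act as durations.

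Less is known for arbitrary processing times. Even, Halld\'orsson, Kaplan and Ron~\cite{EHKR} showed that the makespan problem is APX-hard on two machines. For interval conflict graphs and unlimited machines, Buchsbaum et al.~\cite{BKKRT} showed that the maximum clique length is asymptotically attainable when jobs are small. For general conflict graphs, the best bound in terms of $P/m$ and $\Lambda$ that we are aware of is their sum. It follows from the list scheduling argument of Graham~\cite{Gr}, which gives $P/m+p_{\max}$ when there are no conflicts.

For the total completion time, the Shortest Processing Time (SPT) rule is optimal without conflicts~\cite{CMM}. With conflicts and unlimited machines, the problem is non-preemptive sum multicoloring, studied by Bar-Noy et al.~\cite{BHKSS}. Tellache, Aoudia and Boudhar~\cite{TAB} considered both constraints together. Their NP-hardness proofs encode Hamiltonian paths and triangle partitions as schedules without idle time. Yet their experiments show that the SPT lower bound, which ignores conflicts, is almost exact on sparse conflict graphs. Degree conditions force both Hamiltonian paths and triangle partitions, and this suggests looking for a degree condition that removes idle time for jobs of any length.

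We show that the Hajnal--Szemer\'edi condition is asymptotically the right one. Our main result, Theorem~\ref{th:main}, states that every instance has a schedule of length $(1+\eps)D+O_\eps(p_{\max})$. The constant is independent of $m$, of $n$, and of the ratios between processing times. For fixed $m$ and $\eps$, Theorem~\ref{th:fixed} computes a schedule of length $P/m+O(p_{\max})$ in polynomial time whenever $(1+\eps)\Lambda\le P/m$. For $m\ge3$, an additive guarantee of this kind becomes NP-hard just above the threshold $\Lambda=P/m$. For the total completion time, we obtain a rounding theorem and a sufficient condition for the SPT bound to be asymptotically exact. We also identify the asymptotically worst conflict graphs of maximum degree $d-1$, for large $d$ and $P/(d\,p_{\max})$. Theorem~\ref{th:main} and its consequences are existence results, and we claim no running time for them.

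The paper is organized as follows. Section~\ref{sec:complexity} treats simple cases and hardness. Sections~\ref{sec:fixed} and~\ref{sec:all} bound the makespan for a fixed and for an arbitrary number of machines. Section~\ref{sec:tct} deals with the total completion time, and Section~\ref{sec:conclusion} concludes.

\section{Computational complexity}\label{sec:complexity}

We begin with some simple cases. If $G$ consists of one clique of total length $\Lambda$ and isolated jobs, then $C_{\max}\ge D$. Hence no bound in terms of $P/m$ and $\Lambda$ can be below $D$. An additive term is also necessary, since $m+1$ unit-time jobs without conflicts have $D=1+1/m$ and optimal makespan $2$.

For integer lengths, replacing each job $j$ by a clique of $p_j$ unit-time jobs and applying~\cite{HS} gives a \emph{preemptive} schedule of length $\lceil D\rceil$. Preemption cannot be avoided by treating each range of lengths separately, because the jobs in one range may form a clique. Jobs of very different lengths must therefore run side by side.

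A schedule is \emph{non-delay} if no machine is idle while some unstarted job has no running neighbor. The following bound is standard.

\begin{lemma}\label{lem:list}
Every non-delay schedule has makespan at most $P/m+\Lambda\le2D$.
\end{lemma}

\begin{proof}
At each time before $C_j$, either all machines are busy or a job of $N[j]$ is running.
\end{proof}

The factor $2$ cannot be lowered for such schedules. If $m$ divides $D$, running $(m-1)D$ isolated unit-time jobs before a clique of $D$ unit-time jobs takes time $(2-1/m)D$.

We next show that additive approximation is hard once $\Lambda$ may slightly exceed $P/m$. K\"uhn and Osthus~\cite{KO} proved hardness of this type for perfect packings in dense graphs. We include a short reduction to obtain the additive gap.

\begin{theorem}\label{th:hard}
Fix $m\ge3$, $\eps>0$ and an integer $c\ge0$. For unit-time instances with $\Lambda\le(1+\eps)P/m$, it is NP-hard to distinguish optimal makespan $P/m$ from optimal makespan greater than $P/m+c$.
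\end{theorem}

\begin{proof}
Deciding whether a graph $H_0$, of order divisible by $m$, can be partitioned into $m$-cliques is NP-complete~\cite{KH}. Let $H$ consist of $mc+1$ disjoint copies of $H_0$, and let $mq$ be its order. Each vertex of $H$ is a job, and two such jobs conflict if they are not adjacent in $H$. Add $m$ conflict cliques with $b=\lceil mq/\eps\rceil$ jobs each, and let the jobs of the first clique also conflict with all jobs of $H$. Then $P/m=b+q$ and $\Lambda\le b+mq\le(1+\eps)P/m$.

A partition of $H_0$ gives a schedule of length $b+q$. Conversely, take a schedule of length at most $b+q+c$ and round all starting times down. Feasibility is preserved, since jobs sent to the same unit slot were running at a common time. The first clique occupies $b$ slots, so the jobs of $H$ lie in the other $q+c$ slots. At most $mc$ of these contain fewer than $m$ jobs of $H$. Hence $H$ has at least $q-mc$ disjoint $m$-cliques, and one of the $mc+1$ copies of $H_0$ is completely partitioned.
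\end{proof}

\section{A fixed number of machines}\label{sec:fixed}

In this section and the next, the lemmas and proofs use a time scale in which $p_{\max}=1$.

\subsection{Independent sets of large value}

Let $0<\alpha,\gamma<1$ and $s>0$, and let $U$ be a set of jobs with
\begin{equation}\label{eq:U}
p(U)=ms,\qquad \Lambda(U)\le(1-\alpha)s.
\end{equation}
Given values $y\in[0,1]^U$, put $y(I)=\sum_{j\in I}y_j$ and $\bar y=\frac1s\sum_{j\in U}p_jy_j$. Thus $\bar y\le m$ is the average rate at which a schedule of $U$ of length $s$ would collect value. We call $I\subseteq U$ \emph{good} if it is independent, $|I|=m$, and $y(I)\ge\bar y-\gamma$. The \emph{weight} of a set or sequence of jobs is the product of $p_j/s$ over its members.

\begin{lemma}\label{lem:good}
For every $m\ge1$, the good sets have total weight at least $\gamma\alpha^{m-1}/m$.
\end{lemma}

\begin{proof}
Lay out the jobs of $U$ as consecutive intervals covering $[0,ms)$, in non-increasing order of $y$. Let $Y(z)$ be the value of the job covering $z$. Put $z_1=\gamma s$ and $z_k=(k-1)s$ for $2\le k\le m$. Let $U_k$ be the set of jobs whose interval begins before $z_k$. Then $p(U_k)\ge z_k$, and $y_j\ge Y(z_k)$ for $j\in U_k$.

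Choose successively $v_k\in U_k\setminus\bigcup_{i<k}N[v_i]$. By~\eqref{eq:U}, the available jobs have total weight at least $\gamma$ for $k=1$, and at least $(k-1)\alpha$ for $k\ge2$. The resulting set is good, because
\[
s\bar y=\int_0^{ms}Y(z)\,dz\le\gamma s+s\sum_{k=1}^mY(z_k).
\]
The sequences obtained have total weight at least $\gamma\alpha^{m-1}(m-1)!$, and each set arises from at most $m!$ of them.
\end{proof}

\subsection{Schedules without idle time}

Let $m\ge2$. We now move from the jobs currently running to good sets, and remain among good sets, without leaving a machine idle. The counting step is analogous to the connecting arguments for powers of Hamiltonian cycles~\cite{KSS}. The additional difficulty is that we do not control the order in which machines become free. Put
\[
L=\frac{m(m+3)}2,\qquad \omega=\frac{\gamma\alpha^{L-1}}{Lm^L}.
\]

\begin{lemma}\label{lem:epoch}
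Let $U$ satisfy~\eqref{eq:U}, let $y\in[0,1]^U$, and let $\tau>1$ satisfy $m(\tau+1)<\omega s$. Consider a feasible partial schedule containing no job of $U$. Suppose that the last jobs $u_1,\ldots,u_m$ on the machines are independent, start by time $t$, complete in $[t,t+1]$, and satisfy $p(N[u_i]\cap U)\le(1-\alpha)s$. Then the schedule can be extended by a set $B\subseteq U$ of jobs starting in $[t,t+\tau)$, so that no machine is idle in this interval and
\begin{equation}\label{eq:epoch}
m(\tau-1)\le p(B)\le m(\tau+1),\qquad \sum_{j\in B}p_jy_j\ge\tau\bar y-\gamma\tau-Lm.
\end{equation}
For fixed $m$, the extension can be found in polynomial time.
\end{lemma}

\begin{proof}
Number the machines so that $u_1,\ldots,u_m$ complete in this order. Let $i_1,\ldots,i_L$ be the concatenation, for $r=1,\ldots,m$, of the sequences $r,r+1,\ldots,m,r$. A vector $z\in U^L$ defines configurations $0,\ldots,L$. Configuration $0$ is $(u_1,\ldots,u_m)$, and configuration $\ell$ is obtained from the previous one by replacing the job on machine $i_\ell$ with $z_\ell$. Call $z$ a \emph{route} if every configuration consists of $m$ distinct independent jobs and the last one is good.

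\emph{Counting routes.} Fix a good set $\{v_1,\ldots,v_m\}$. In the $r$th part of the sequence, put successively on each of the machines $r,\ldots,m$ a job of $U$ that lies neither in $N[v_r]$ nor in the closed neighborhood of a job on another machine. Then put $v_r$ on machine $r$. This is allowed, because machines $1,\ldots,r-1$ hold $v_1,\ldots,v_{r-1}$. Each of the $L-m$ free choices excludes $m$ neighborhoods, so the available jobs have total weight at least $m\alpha\ge\alpha$. By Lemma~\ref{lem:good}, the routes have total weight at least $\gamma\alpha^{L-1}/m=Lm^{L-1}\omega$.

\emph{Pruning.} A \emph{line in direction $h$} is the set of remaining routes with prescribed entries in all coordinates other than $h$. Its \emph{width} is the total length of the jobs occurring in coordinate $h$. As long as some nonempty line has width less than $\omega s$, delete its routes. Each line is deleted at most once, and in each direction the possible prescriptions have total weight $m^{L-1}$. Hence the deleted weight is less than $Lm^{L-1}\omega$. Some route therefore remains, and every line through a remaining route has width at least $\omega s$.

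\emph{Scheduling.} We maintain a remaining route $z$ and an index $\ell$, initially $0$, such that the last jobs on the machines form configuration $\ell$ of $z$. Treat the completions in $[t,t+\tau)$ chronologically, breaking ties by machine number. When machine $i$ becomes free, proceed as follows.
\begin{enumerate}
\item If $\ell<L$ and $i=i_{\ell+1}$, increase $\ell$ by one.
\item Let $h\le\ell$ be the largest index with $i_h=i$. Move $z$ along its line in direction $h$ so that $z_h$ is an unstarted job, and start $z_h$ on machine $i$.
\end{enumerate}
The index $h$ exists, because the sequence begins with $1,\ldots,m$, so the completion of $u_i$ raises $\ell$ to $i$. An unstarted job exists on the line, because the jobs started from $U$ lie in $[t,t+\tau+1]$ and have total length at most $m(\tau+1)<\omega s$. The other coordinates do not change, so the invariant and feasibility are preserved.

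The bounds on $p(B)$ follow. Until it reaches $L$, the index $\ell$ waits at most one time unit for each increase. Thus the running jobs form a good subset of $B$ throughout $[t+L,t+\tau)$. For $\tau\ge L$, the collected value is at least $(\tau-L)(\bar y-\gamma)$, which gives~\eqref{eq:epoch} since $\bar y\le m$. For $\tau<L$, the last inequality in~\eqref{eq:epoch} is trivial.
\end{proof}

\subsection{The algorithm}

We apply Lemma~\ref{lem:epoch} repeatedly. The values $y$ are chosen by exponential weights~\cite{AHK}, so that the conflict loads decrease in proportion to the remaining work.

\begin{theorem}\label{th:fixed}
For fixed $m\ge2$ and rational $0<\eps\le1$, a deterministic polynomial-time algorithm finds a feasible schedule with
\[
C_{\max}\le\max\{P/m,\,(1+\eps)\Lambda\}+c_1(m)\,\eps^{-2m(m+3)}\,p_{\max},
\]
where $c_1(m)$ depends on $m$ only.
\end{theorem}

\begin{proof}
If $P/m<(1+\eps)\Lambda$, add $O(mn)$ isolated jobs of length at most $1$ to obtain equality. This does not change $\Lambda$. With $\alpha=\eps/8$, we now have $\Lambda\le(1-4\alpha)P/m$. Let $S_0=c\,\alpha^{-4L}$, where $c$ is sufficiently large in terms of $m$. Note that $4L\ge20$.

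The algorithm works in stages and sets some jobs aside. At the beginning of a stage, let $W$ be the set of jobs neither started nor set aside, and write $p(W)=mS$. We maintain a number $a\le1-2\alpha$, initially $1-4\alpha$, with $\Lambda(W)\le aS$. If $S<S_0$, the stages end. Otherwise put
\[
\eta=\lfloor S^{1/4}\rfloor,\qquad \tau=\eta^2,\qquad \gamma=1/\eta.
\]
The choice of $S_0$ gives $\eta>4Lm^{L+1}\alpha^{1-L}$ and $\tau+2\le\alpha S/2$.

During the stage, let $U\subseteq W$ be the set of unstarted jobs, with $p(U)=ms$. For $v\in W$ and $j\in U$, define
\begin{gather*}
\rho_v=\frac{p(N[v]\cap U)}s,\qquad \Phi=\sum_{v\in W}p_ve^{\eta\rho_v},\\
\pi_v=\frac{p_ve^{\eta\rho_v}}\Phi,\qquad y_j=\sum_{v\in N[j]\cap W}\pi_v.
\end{gather*}
Apply Lemma~\ref{lem:epoch} with these values, update them, and repeat until $s\le(1-\alpha/2)S$. Then set aside all $v\in U$ with $\rho_v>a+S^{-1/8}$. We show below that these jobs have total length at most $1/S$.

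\emph{The lemma applies.} Each application lowers $s$ by at most $\tau+1$. Hence $s\ge(1-\alpha)S\ge S/2$ throughout the stage, and also after the jobs are set aside. This gives $m(\tau+1)<\omega s$ and
\[
p(N[v]\cap U)\le(1-2\alpha)S\le(1-\alpha)s\qquad\text{for all }v\in W.
\]
The last bound covers both $U$ and the jobs left running for the next application, even if that application opens a new stage. For the very first application, let the $u_i$ be fictitious isolated jobs completing at time $0$.

\emph{Few jobs are set aside.} Consider one application, and let $s'=s-p(B)/m$. The change in $\rho_v$ is
\[
\delta_v=\frac{\rho_v\,p(B)/m-p(N[v]\cap B)}{s'},\qquad\text{so}\qquad |\delta_v|\le\frac{4m\tau}S\le\frac1\eta.
\]
Since adjacency is symmetric, we have $\sum_v\pi_v\rho_v=\bar y\le1$ and $\sum_v\pi_v\,p(N[v]\cap B)=\sum_{j\in B}p_jy_j$. Therefore~\eqref{eq:epoch} gives
\begin{equation}\label{eq:drift}
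\sum_v\pi_v\delta_v\le\frac{2+\gamma\tau+Lm}{s'}\le\frac{4\gamma\tau}S.
\end{equation}
The term $2$ could be replaced by $1$. The spare unit allows $y$ to be computed with precision $1/S$, which changes the numerator by at most $3m\tau/S\le1$.

Using $e^x\le1+x+x^2$ for $|x|\le1$, and $\tau^2\le S$, we find that $\Phi$ is multiplied by at most
\[
1+\frac{4\tau}S+\frac{16m^2\tau^3}{S^2}\le1+\frac{20m^2\tau}S.
\]
A stage has at most $\alpha S/(\tau-1)\le S/\tau$ applications, so it ends with $\Phi\le e^{20m^2}mSe^{\eta a}$. The jobs set aside thus have total length at most $e^{20m^2}mS\exp(-\eta S^{-1/8})\le1/S$.

\emph{Summing over the stages.} The next stage has $S'\ge s-1$ and conflict load at most $(a+S^{-1/8})s\le(a+2S^{-1/8})S'$. We therefore increase $a$ by $2S^{-1/8}$. As $S'\le(1-\alpha/2)S$, these increases sum to at most $32S_0^{-1/8}/\alpha\le2\alpha$, which maintains $a\le1-2\alpha$. The same sum shows that the jobs set aside in all stages have total length at most $1$.

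When the stages end, at some time $t$, no machine has been idle, so $t\le P/m$. All started jobs complete by $t+1$. We then process the other jobs one at a time, which takes at most $mS_0+1$. Every application of Lemma~\ref{lem:epoch} starts a job, so the running time is polynomial.
\end{proof}

\section{An arbitrary number of machines}\label{sec:all}

The constant in Theorem~\ref{th:fixed} grows quickly with $m$. To obtain a bound that is uniform in $m$, we first build short random schedules. We then combine them to schedule almost all of the work, and finally insert the remaining jobs.

\subsection{Short random schedules}

The next proof uses a loss network, whose stationary distribution is known to be insensitive to the distribution of the holding times~\cite{BLL}. Choosing its rates to favor valuable independent sets is an idea from wireless scheduling~\cite{JW}. Here Lemma~\ref{lem:good} allows the rates to stay within a factor independent of $m$. For $0<\alpha\le1/2$, put
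\[
\tau=1/\alpha,\qquad \beta=\frac{1+\ln(2/\alpha)}\alpha,\qquad R=e^\beta.
\]

\begin{lemma}\label{lem:block}
Let $p(U)\le ms$, $\Lambda(U)\le(1-\alpha)s$ and $s\ge R^2\tau/\alpha$. There is a random set $B\subseteq U$ that can always be scheduled in $[0,\tau]$ and satisfies
\begin{gather}
\Pr(j\in B)\le R\tau/s,\qquad \Pr(i,j\in B)\le(R\tau/s)^2\quad(i\ne j),\label{eq:spread}\\
\sum_{j\in U}p_j\max\{0,\ \tau/s-\Pr(j\in B)\}\le5\alpha m\tau.\label{eq:deficit}
\end{gather}
\end{lemma}

\begin{proof}
By adding isolated jobs of length at most $1$, we may assume $p(U)=ms$. The distributions on schedulable sets that satisfy~\eqref{eq:spread} form a polytope. The left side of~\eqref{eq:deficit} is the maximum over $y\in[0,1]^U$ of $\tau\bar y-\Ex\sum_{j\in B}p_jy_j$. By the minimax theorem, it suffices to find, for each fixed $y$, a distribution in the polytope for which this expression is at most $5\alpha m\tau$.

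Let $\mathcal I$ be the family of independent subsets of $U$ of size at most $m$. Put $\nu_j=e^{\beta y_j}/s$, and define a distribution on $\mathcal I$ by
\[
\mu(I)=\frac1Z\prod_{j\in I}p_j\nu_j,
\]
where $Z$ is the normalizing constant. Lemma~\ref{lem:good} with $\gamma=\alpha$ gives $Z\ge(\alpha/2)^me^{\beta(\bar y-\alpha)}$. Moreover,
\[
\Ex_\mu e^{-\beta y(I)}\le\frac1Z\prod_{j\in U}(1+p_j/s)\le\frac{e^m}Z.
\]
By Jensen's inequality,
\begin{equation}\label{eq:gibbs}
\Ex_\mu\,y(I)\ge\frac{\ln Z-m}\beta\ge\bar y-2\alpha m.
\end{equation}

Consider the following process, in which a job may run several times. Draw $I_0$ from $\mu$. Independently for each $j\in I_0$, give a copy of $j$ a uniform starting time in $(-p_j,0)$. After time $0$, each job $j$ receives requests according to an independent Poisson process of rate $\nu_j$. Let $I_r$ be the set of jobs running at time $r$. A request starts a copy of $j$, of length $p_j$, if $j$ is not running and adding it keeps the running set in $\mathcal I$. Otherwise the request is lost.

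We claim that $I_t$ has distribution $\mu$ for every $t>0$. The history on $[0,t]$ is a finite family of intervals that meet $[0,t]$, are labeled by jobs, and are feasible on $[0,t]$. With respect to Lebesgue measure on their left endpoints, every such family has density
\[
\frac1Z\Bigl(\prod\nu_j\Bigr)\exp\Bigl(-\int_0^t\lambda(I_r)\,dr\Bigr).
\]
Here the product has one factor for each interval, and $\lambda(I)$ is the sum of $\nu_j$ over the jobs that can be added to $I$. Both the measure and the density are invariant under the reflection $r\mapsto t-r$, which almost surely exchanges $I_0$ and $I_t$. This proves the claim.

Let $B$ be the set of jobs with a copy contained in $[0,\tau]$, and keep one such copy of each. These jobs all received a request in $[0,\tau]$, and $\nu_j\le R/s$, so~\eqref{eq:spread} holds. Every copy running at a time in $[1,\tau-1]$ is contained in $[0,\tau]$. Give a copy of $j$ the value $p_jy_j$. By~\eqref{eq:gibbs}, the copies contained in $[0,\tau]$ have expected total value at least
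\[
(\tau-2)(\bar y-2\alpha m)\ge\tau\bar y-4\alpha m\tau.
\]
The expected number of requests of $j$ in $[0,\tau]$ beyond the first is at most $(\nu_j\tau)^2$. Removing repeated copies therefore loses at most $ms(R\tau/s)^2\le\alpha m\tau$ in expectation.
\end{proof}

\subsection{Scheduling almost all of the work}

We combine the short schedules by the nibble method of R\"odl~\cite{Ro}.

\begin{lemma}\label{lem:almost}
For every $\delta>0$ there is $T_0$, independent of $m$, with the following property. If $T\ge T_0$, $p(U)\le mT$ and $\Lambda(U)\le T$, then $U$ has a feasible schedule of length at most $(1+\delta)T$ after omitting jobs of total length at most $\delta mT$.
\end{lemma}

\begin{proof}
Let $0<\zeta\le1/10$, and let $T$ be large in terms of $\zeta$. We first describe one round. It uses time at most $\zeta T$ and omits length at most $11\zeta^2mT$. It leaves jobs of total length at most $mT'$ and conflict load at most $T'$, where $T'=(1-\zeta+4\zeta^2)T$.

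Apply Lemma~\ref{lem:block} with $\alpha=\zeta^3$ and $s=T/(1-\alpha)$. Omit the jobs with $\Pr(j\in B)<(1-\zeta)\tau/s$. By~\eqref{eq:deficit}, their total length is at most $5\alpha ms/\zeta\le10\zeta^2mT$. Draw $k=\lfloor\zeta T/\tau\rfloor$ independent copies of $B$ and concatenate their schedules, keeping one occurrence of each job. Let $U'$ be the set of jobs neither omitted nor scheduled. Since $k\tau/s\ge\zeta(1-\zeta)$, every job satisfies
\[
\Pr(j\in U')\le e^{-\zeta(1-\zeta)^2}\le1-\zeta+3\zeta^2.
\]

Let $A\subseteq U$ and $b\ge1$ satisfy $p(A)\le bT$, and put $f=p(A\cap U')$. The Efron--Stein inequality~\cite{St} states that $\operatorname{Var}f\le\frac12\sum_i\Ex(f-f_i)^2$, where $f_i$ is obtained by independently resampling the $i$th of the independent inputs. If a copy $B$ is replaced by $B'$, the squared change is at most $p(A\cap B)^2+p(A\cap B')^2$. Hence~\eqref{eq:spread} gives
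\[
\operatorname{Var}f\le k\,\Ex\bigl[p(A\cap B)^2\bigr]\le2T(R\tau b)^2.
\]
By Chebyshev's inequality, $\Pr(f>bT')\le2R^2\tau^2/(\zeta^4T)\le\zeta^2/2$.

We also omit each $j\in U'$ with $p(N[j]\cap U')>T'$, and we omit all of $U'$ if $p(U')>mT'$. Taking $b=1$ and $b=m$ shows that the expected length omitted in this way is at most $\zeta^2mT$. Some outcome therefore gives the required round.

Repeat such rounds until the parameter falls below $\zeta T$. The parameters used sum to at most $T/(\zeta-4\zeta^2)$. The total time is thus at most $T/(1-4\zeta)$. Including the final remainder, the omitted length is at most $(11\zeta/(1-4\zeta)+\zeta)mT$. It remains to take $\zeta$ small in terms of $\delta$.
\end{proof}

\subsection{Completing the schedule}

For large $m$, the omitted jobs may contain a clique of total length $D$, so they cannot be left until the end. We process them on a few reserved machines and let them displace other jobs. Displaced jobs are admitted to the reserved machines only at a bounded number of dates, which limits the resulting cascade.

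\begin{theorem}\label{th:main}
For every $\eps>0$ there is $c_2(\eps)$ such that every instance, with any number of machines, has a feasible non-preemptive schedule with
\[
C_{\max}\le(1+\eps)\max\{P/m,\Lambda\}+c_2(\eps)\,p_{\max}.
\]
\end{theorem}

\begin{proof}
Let $K\ge4$ be an integer, and put $\eta=1/K$ and $\delta=\eta^2/(2(K+1)^{2K+1})$. We construct a schedule of length $(1+O(\eta))D$ when $D$ exceeds a constant depending on $K$ only. This suffices, since Lemma~\ref{lem:list} covers smaller $D$.

If $m<2K$, apply Lemma~\ref{lem:almost} and append the omitted jobs one at a time. The length is at most $(1+\delta+2K\delta)D\le(1+\eta)D$. Assume now that $m\ge2K$. We reserve $m_1=\lfloor\eta m\rfloor\ge\eta m/2$ machines, which leaves $m_0\ge(1-\eta)m$ regular machines.

\emph{The plan.} Put $\ell=(1+\eta)\eta D$ and $h=(1+\eta)\ell/(1-\eta)$. Assign the jobs independently and uniformly to sets $J_1,\ldots,J_K$. Call $j$ \emph{balanced} if $p(N[j]\cap J_k)\le\ell$ for all $k$. By Chebyshev's inequality, a job is unbalanced with probability at most $K^4/D$. The same bound holds for the event that some $p(J_k)$ exceeds $m\ell$. We can therefore fix an assignment in which all $p(J_k)\le m\ell$ and the unbalanced jobs have total length at most $\delta mD$.

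Apply Lemma~\ref{lem:almost} to the balanced jobs of $J_k$, with $m_0$ machines and $T=\ell/(1-\eta)\le D$. Place the resulting schedule on the regular machines in $[(k-1)h,kh)$. These $K$ schedules form the \emph{initial plan}, in which job $i$ starts at time $t_i$. The set $W_0$ of jobs outside the plan satisfies $p(W_0)\le(K+1)\delta mD$.

For each job $j$, let $f_j(t)$ be the total length of its neighbors $i$ in the initial plan with $t<t_i\le t+p_j$. Since $\int f_j(t)\,dt\le p_jD$, we have
\begin{equation}\label{eq:forbidden}
\bigl|\{t: f_j(t)>Kp_j\}\bigr|\le\eta D,
\end{equation}
where $|\cdot|$ denotes Lebesgue measure. Declare the jobs of $W_0$ \emph{urgent}, and build the schedule chronologically with Algorithm~\ref{alg:complete}. A job keeps its urgent status once it has received it. Each $f_j$ is a right-continuous step function, so only finitely many times need to be examined.

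\begin{algorithm}[H]
\caption{Completion of the plan: steps performed at time $t$}\label{alg:complete}
\begin{algorithmic}[1]
\If{$t=kh$ for some $k\in\{1,\ldots,K\}$}
\State Let $X_k$ be the set of jobs declared urgent or cancelled so far;
\State Let $W_k$ consist of $X_k$ and all unstarted jobs $j$ with $p(N[j]\cap X_k)>\eta D$;
\State Declare the jobs of $W_k$ urgent and remove them from the plan;
\EndIf
\State Start every job $i$ that is still in the plan and has $t_i=t$;
\While{a reserved machine is idle, and some unstarted urgent job $j$ has no running neighbor and has $f_j(t)\le Kp_j$}
\State Start $j$ on that machine;
\State Cancel (remove from the plan) the planned neighbors $i$ of $j$ with $t<t_i\le t+p_j$;
\EndWhile
\end{algorithmic}
\end{algorithm}

The schedule is feasible: an urgent job starts only when no neighbor is running, and it cancels the planned neighbors that would start during its execution. Every job is either processed as planned, and then completes by $Kh$, or belongs to $W_K$.

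\emph{The urgent jobs have small total length.} Cancellations before time $kh$ are caused by jobs of $W_{k-1}$, and a job $j$ cancels length at most $Kp_j$. Hence $p(X_k)\le(K+1)p(W_{k-1})$. Furthermore,
\[
\sum_{j\in J}p_j\,p(N[j]\cap X_k)=\sum_{i\in X_k}p_i\,p(N[i])\le D\,p(X_k),
\]
so $p(W_k)\le(K+1)p(X_k)$. It follows that
\[
p(W_K)\le(K+1)^{2K+1}\delta mD\le\eta m_1D.
\]
Thus the total time during which all reserved machines are busy is at most $\eta D$.

\emph{The urgent jobs complete in time.} Suppose that $j$ becomes urgent at time $kh$. At each time in $[kh,C_j)$, all reserved machines are busy, or $f_j(t)>Kp_j$, or a job of $N[j]$ is running. Let $Q$ be the total length of the jobs of $N[j]$ that are unfinished at time $kh$. A started job is never cancelled, so each job runs once. With~\eqref{eq:forbidden}, we obtain
\[
C_j\le kh+2\eta D+Q.
\]
For $k=0$, this gives $C_j\le(1+2\eta)D$.

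For $k\ge1$, job $j$ was in the initial plan and is therefore balanced. The sets $J_k,\ldots,J_K$ contribute at most $(K-k+1)\ell$ to $Q$. If $k\ge2$, an unfinished job of $J_1\cup\cdots\cup J_{k-1}$ was either never planned or left the plan before time $(k-1)h$, so it belongs to $X_{k-1}$. At that time $j$ was unstarted and did not enter $W_{k-1}$, so $p(N[j]\cap X_{k-1})\le\eta D$. Hence $Q\le(K-k+1)\ell+\eta D$, and
\[
C_j\le(K+1)h+3\eta D=\Bigl(\frac{(1+\eta)^3}{1-\eta}+3\eta\Bigr)D.
\]
Choosing $K$ large in terms of $\eps$ completes the proof.
\end{proof}

\section{Total completion time}\label{sec:tct}

For given processing times and $m$, let $\TCT(G)$ be the optimal total completion time under the conflict graph $G$.

\subsection{Time-indexed formulation}

A \emph{fluid schedule} gives each job a measurable processing rate $x_j(t)\ge0$, with bounded support in $[0,\infty)$, such that for all $j$ and $t$,
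\begin{equation}\label{eq:fluid}
\int_0^\infty x_j(r)\,dr=p_j,\qquad \sum_{i\in J}x_i(t)\le m,\qquad \sum_{i\in N[j]}x_i(t)\le1.
\end{equation}
The mean busy time of $j$ is $M_j=\frac1{p_j}\int_0^\infty t\,x_j(t)\,dt$. The time-indexed model of~\cite{TAB} imposes a conflict constraint on each edge, and its linear relaxation gives a lower bound. System~\eqref{eq:fluid} imposes one on each closed neighborhood. It is not a relaxation, and we use it to obtain upper bounds. The proof combines Theorem~\ref{th:main} with geometric time intervals~\cite{HSSW} and independent randomized rounding~\cite{SS}.

\begin{theorem}\label{th:round}
For every $\eps>0$ there is $c_3(\eps)$ such that, for every instance and every fluid schedule, there is a random feasible non-preemptive schedule with
\[
\Ex\,C_j\le(1+\eps)M_j+c_3(\eps)\,p_j\qquad\text{for all }j\in J.
\]
\end{theorem}

\begin{proof}
Let $0<\eta\le1/4$, and let $A$ be large in terms of $\eta$. Let $h_j$ be the first time by which the fluid schedule has processed $\eta p_j$ units of $j$. Then $M_j\ge(1-\eta)h_j$. Call $j$ \emph{early} if $h_j<Ap_j$. Every other job independently draws a time $\theta_j\ge h_j$ with density $x_j(t)/((1-\eta)p_j)$. Thus $\Ex\,\theta_j\le M_j/(1-\eta)$.

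For $k\in\mathbb Z$, put $t_k=(1+\eta)^k$ and $D_k=(1+3\eta)\eta t_k$. Let $V_k$ be the set of jobs with $\theta_j\in[t_k,t_{k+1})$. A job $j\in V_k$ is \emph{rejected} if $p(N[j]\cap V_k)>D_k$ or $p(V_k)>mD_k$, and \emph{accepted} otherwise.

Any job that can belong to $V_k$ has length at most $2t_k/A\le\eta^2t_k/2$. Let $(Z,b)$ be $(N[j],1)$ or $(J,m)$. By~\eqref{eq:fluid}, the variable $p(Z\cap V_k)$ has mean at most $b(1+2\eta)\eta t_k$ and variance at most $4b\eta t_k^2/A$. These bounds remain valid when $j$ is left out. By Chebyshev's inequality, the probability that $j$ is rejected, given $\theta_j$, is at most $32/(A\eta^3)\le\eta^3$.

By Theorem~\ref{th:main}, the accepted jobs of $V_k$ can be scheduled in a block of length
\[
(1+\eta)D_k+2c_2(\eta)t_k/A\le(1+6\eta)(t_{k+1}-t_k).
\]
Give this block the label $t_{k+1}$. For $i\in\mathbb Z$, let $F_i$ be the set of early or rejected jobs with $h_j\in(2^{i-1},2^i]$. By~\eqref{eq:fluid}, $p(F_i)\le m2^i/\eta$ and $\Lambda(F_i)\le2^i/\eta$. Lemma~\ref{lem:list} schedules $F_i$ in a block of length at most $2^{i+1}/\eta$. Give this block the label $2^i/\eta^2$.

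Concatenate the nonempty blocks in order of their labels. Those with label at most $u$ have total length at most $(1+6\eta)u+4\eta u$. Hence an accepted job completes by $(1+10\eta)(1+\eta)\theta_j$, and any other job completes by $7h_j/\eta^2$. An early job therefore has $C_j\le7Ap_j/\eta^2$. For the other jobs,
\[
\Ex\,C_j\le\frac{(1+10\eta)(1+\eta)+7\eta}{1-\eta}\,M_j.
\]
The result follows by taking $\eta$ small.
\end{proof}

\subsection{The SPT lower bound}

Let $LB$ be the total completion time of an SPT schedule that ignores the conflicts. This bound is nearly exact if each neighborhood receives at most the capacity of one machine, on average over short periods.

\begin{corollary}\label{cor:spt}
Let $T>0$. Suppose that, for every $j$, the SPT schedule performs at most $T$ units of work from $N[j]$ in every interval of length $T$. Then, for every $\eps>0$,
\[
LB\le\TCT(G)\le(1+\eps)(LB+nT/2)+c_3(\eps)P.
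\]
In particular, $\TCT(G)=(1+o(1))LB$ if $nT+P=o(LB)$.
\end{corollary}

\begin{proof}
Let $x_j(t)$ be the fraction of $[t-T,t]$ during which the SPT schedule processes $j$. This satisfies~\eqref{eq:fluid}, and $\sum_jM_j=LB-P/2+nT/2$. Apply Theorem~\ref{th:round}.
\end{proof}

\subsection{The worst conflict graphs}

Sort the jobs by non-increasing length and split them into consecutive groups $Q_1,Q_2,\ldots$ of $d$ jobs, the last group possibly being smaller. Let $G_d$ be the conflict graph in which each group is a clique and there are no other edges.

\begin{theorem}\label{th:worst}
For every $\eps>0$ there is $d_0$ such that the following holds for all $m$ and all processing times. If $d\ge d_0$ and $P\ge d_0\,d\,p_{\max}$, then every conflict graph $G$ of maximum degree at most $d-1$ satisfies
\[
\TCT(G)\le(1+\eps)\,\TCT(G_d).
\]
\end{theorem}

\begin{proof}
We turn an optimal schedule $\sigma$ for $G_d$ into a fluid schedule for $G$. Whenever $\sigma$ processes a job $k\in Q_i$, give each $j\in Q_{i+1}$ the rate $p_j/(dp_k)\le1/d$. Since $|Q_i|=d$, job $j$ receives exactly $p_j$ units of processing, and
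\[
M_j=\frac1d\sum_{k\in Q_i}\bigl(C_k(\sigma)-p_k/2\bigr).
\]
Whenever $\sigma$ has an idle machine, including after its end, give each unfinished job of $Q_1$ the rate $1/d$. These jobs finish by time $P/m+dp_{\max}$.

The total rate never exceeds $m$. Every rate is at most $1/d$ and every closed neighborhood of $G$ has at most $d$ jobs, so~\eqref{eq:fluid} holds. For any $\eta>0$, Theorem~\ref{th:round} gives
\[
\TCT(G)\le(1+\eta)\bigl(\TCT(G_d)+dP/m+d^2p_{\max}\bigr)+c_3(\eta)P.
\]

It remains to bound the error terms. Put $\kappa=dp_{\max}/P\le1/d_0\le1/2$. The clique $Q_i$ contributes at least $\frac d2\,p(Q_{i+1})$ to the total completion time. Hence $\TCT(G_d)\ge\frac d2(P-dp_{\max})\ge dP/4$. Also, every schedule on $m$ machines has $\sum_jp_jC_j\ge P^2/(2m)$, so $\TCT(G_d)\ge P^2/(2mp_{\max})$. Therefore
\[
\frac{\TCT(G)}{\TCT(G_d)}\le(1+\eta)(1+6\kappa)+\frac{4c_3(\eta)}d.
\]
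Take $\eta=\eps/2$ and then $d_0$ large.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

This paper extended the Hajnal--Szemer\'edi bound, in asymptotic form, to non-preemptive jobs of arbitrary lengths. When $p_{\max}$ is small compared with $D$, the optimal makespan is at most $(1+o(1))D$, uniformly in the number of machines. For fixed $m$ and $\eps$, the makespan $P/m+O(p_{\max})$ is achievable in polynomial time if $(1+\eps)\Lambda\le P/m$. For $m\ge3$, the threshold $\Lambda=P/m$ for additive approximation is sharp unless $\mathrm P=\mathrm{NP}$. For the total completion time, we obtained a rounding theorem and a condition for the asymptotic exactness of the SPT bound. We also showed that disjoint cliques are asymptotically extremal when $d$ and $P/(dp_{\max})$ are large.

Several questions remain open. We have not proved the exact bound $D+c\,p_{\max}$ with an absolute constant $c$, which would contain the makespan bounds of Theorems~\ref{th:fixed} and~\ref{th:main}. We conjecture that it holds. Our constants are large, so the results give no useful numerical guarantee at the instance sizes tested in~\cite{TAB}. Finally, it would be of interest to construct the schedule of Theorem~\ref{th:main} in polynomial time when $m$ is part of the input.

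\end{document}
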